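\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The zone of chi-squared deviations\\ for projections of independent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\xi$ be a $p$-dimensional orthogonal projection of independent standardized errors
with uniformly bounded exponential moments. Let $N$ be the effective sample size, that
is, the inverse of the largest leverage. We find down to which levels $e^{-x}$ the upper
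tail of $\|\xi\|^2$ is asymptotically equal to that of $\chi^2_p$. As $N\to\infty$, this
holds for every design if $x=o\bigl(N^{1/3}\min(N,p)^{2/3}\bigr)$. A one-way layout shows
that the range cannot be enlarged, whatever the growth of $p$. No relation between $p$
and $N$ is required, and for a given $N$ the range widens with the dimension until $p$
reaches $N$. The result follows from a non-asymptotic expansion of the ratio of the two
tails, with an explicit leading term and constants that do not depend on the dimension or
on the design.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 60F10. Secondary 62E17, 62J05.

\section{Introduction}

This note studies the relative error of the chi-squared approximation for the quadratic
form $\|\xi\|^2$, where
\begin{equation}\label{model}
 \xi=\sum_{i=1}^n\varepsilon_iv_i,\qquad v_i\in\R^p,\qquad \sum_{i=1}^nv_iv_i^\top=I_p .
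\end{equation}
The vectors $v_i$ are deterministic. The errors $\varepsilon_i$ are independent and, for
some constant $K$,
\begin{equation}\label{cond}
 \E\varepsilon_i=0,\qquad \E\varepsilon_i^2=1,\qquad \E\exp(|\varepsilon_i|/K)\le2 .
\end{equation}
They may have different distributions and may be discrete. The effective sample size is
\[
 N=1/\max_i\|v_i\|^2 .
\]

The main example is the regression model $Y_i=\Psi_i^\top\theta^*+\sigma_i\varepsilon_i$
with known $\sigma_i$. If $V^2=\sum\sigma_i^2\Psi_i\Psi_i^\top$ and
$v_i=\sigma_iV^{-1}\Psi_i$, then $\xi$ is the standardized least squares score. For equal
$\sigma_i$, the numbers $\|v_i\|^2$ are the leverages and $\|\xi\|^2$ is twice the
Gaussian log-likelihood ratio.

Spokoiny \cite{Sp13} used $N$ to describe how far $\|\xi\|^2$ obeys deviation bounds of
Gaussian type; see also \cite{Sp23}. The Gaussian zone of \cite{Sp13} covers the levels
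$e^{-x}$ with $x$ up to order $N$ if $p\le N$, and up to order $N^2/p$ if $p>N$. These
are upper bounds, and they do not give the actual size of a test that uses a chi-squared
quantile. We ask where the frontier of the Gaussian zone lies in the strict sense:
\emph{for which levels $\P(\chi^2_p>z)=e^{-x}$ is the ratio
$\P(\|\xi\|^2>z)/\P(\chi^2_p>z)$ close to one, and how does the answer depend on $p$?}

Under \eqref{model} and \eqref{cond}, with $K$ fixed and $N\to\infty$, we show that the
ratio tends to one for $z\ge p$ and $x=o(x_*)$, where
\begin{equation}\label{xstar}
 x_*=N^{1/3}\min(N,p)^{2/3}.
\end{equation}
An example shows that this is the best possible general statement for every growth of
$p$. For fixed $p$ it gives Cram\'er's classical range $x=o(N^{1/3})$. A larger dimension
widens the range, and for $p\ge N$ it becomes $x=o(N)$, however large $p$ is. For a
balanced design, $N\asymp n/p$ and $x_*\asymp\min\{(np)^{1/3},n/p\}$. This exceeds the
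one-dimensional value $n^{1/3}$ whenever $1\ll p\ll n^{2/3}$, and reaches $\sqrt n$ at
$p\asymp\sqrt n$.

Relative error bounds for multivariate sums go back to von Bahr \cite{vB67}. The closest
result is due to Fang, Liu and Shao \cite{FLS23}. For $n$ i.i.d.\ vectors and centered
ellipsoids in a fixed dimension $p\ge5$, they obtain the relative error $O((1+x^3)/n)$
and show that the range $x=o(n^{1/3})$ is optimal. Their summands are not restricted to
the form \eqref{model}, but their constants depend on $p$ in an unspecified way. Fang and
Koike \cite{FK23} give multivariate bounds with explicit dependence on the dimension,
which get worse as it grows. They also treat the normal approximation of quadratic forms
with zero diagonal. For the absolute error we refer to \cite{BG97,GT99} and to Naumov,
Samsonov, Spokoiny and Ulyanov \cite{NSSU26}. The last paper implies that the Kolmogorov
distance between $\|\xi\|^2$ and $\chi^2_p$ is $O(1/N)$ uniformly in $p\ge5$. This
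controls the ratio only at levels much larger than $1/N$. We know of no earlier result
which identifies the range \eqref{xstar}.

Section~\ref{S2} collects the facts that we need about the chi-squared law.
Section~\ref{S3} states the expansion of the ratio and explains the method.
Section~\ref{S4} shows that the range is sharp. The proofs are in the Appendix.

Throughout, $c$ and $C$ are positive constants depending only on $K$ and, where a moment
of a fixed order is involved, on this order. We write $a\lesssim b$ or $a=O(b)$ for
$|a|\le Cb$, and $a\asymp b$ for $cb\le a\le Cb$.

\section{Gaussian case}\label{S2}

Fix $z\ge p$. From now on we use the notation
\begin{equation}\label{not}
 s=\sqrt{z-p},\qquad x=1+\frac{(z-p)^2}{z},\qquad D=\frac zp,\qquad \mu=\frac{s^2}{p}=D-1 .
\end{equation}
It follows directly that
\begin{equation}\label{rel}
 x\le z,\qquad s^4\le xz,\qquad x\ge z/4\ \text{ if }D\ge2,\qquad D\asymp1+x/p .
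\end{equation}
Let $\pi$ be the uniform distribution on the sphere $\{\gamma\in\R^p:\|\gamma\|=s\}$.
Define functions $k$ and $\psi$ on $[0,\infty)$ by
\[
 k(\|y\|^2)=\int e^{\ip{\gamma}{y}-s^2/2}\,\pi(d\gamma),\qquad
 \psi(q)=\one(q>z)\,\frac{k(z)}{k(q)} .
\]
If $Z$ is standard normal in $\R^p$ and $\|\gamma\|=s$, then $k$ is the density of the
law of $\|Z+\gamma\|^2$ with respect to that of $\|Z\|^2$. The radius $s$ is chosen so
that $\E\|Z+\gamma\|^2=z$.

\begin{theorem}\label{TG}
For all $p\ge1$ and $z\ge p$, it holds with an absolute constant $c>0$ that
\begin{gather}
 0\le(\log k)'\le\mu/2,\qquad
 \psi\bigl((\sqrt z+y)^2\bigr)\le\exp\bigl(-y\sqrt{x-1}/2\bigr)\quad(y>0),\label{G1}\\
 I_0:=\E\,\psi(\|Z+\gamma\|^2)=k(z)\,\P(\chi^2_p>z)\ge c\,x^{-1/2},\label{G2}\\
 c\,x^{-1/2}e^{-2x}\le\P(\chi^2_p>z)\le e^{-(x-1)/4}.\label{G3}
\end{gather}
\end{theorem}

These estimates are elementary, and we prove them because they are needed uniformly in
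$p$. By \eqref{G3}, $x\asymp1+\log(1/\alpha)$ for $\alpha=\P(\chi^2_p>z)$. So $x$ has, up
to constants, the same meaning as in the Introduction.

\section{A relative error bound for the $\ell_2$-norm}\label{S3}

Put $\Pi_{ij}=\ip{v_i}{v_j}$, $h_i=\|v_i\|^2$ and $h=\max_ih_i=1/N$. Let $\kappa_{3,i}$
and $\kappa_{4,i}$ be the third and fourth cumulants of $\varepsilon_i$. Define
\[
 \rho_4=\sum_i\kappa_{4,i}h_i^2,\qquad
 \rho_3=\sum_{i,j}\kappa_{3,i}\kappa_{3,j}\bigl(3h_ih_j\Pi_{ij}+2\Pi_{ij}^3\bigr).
\]
These are the kurtosis and squared skewness invariants familiar from Edgeworth
expansions; see \cite{MC87}. Both are $O(p/N)$. The leading term of the relative error
and its scale are
\[
 \Gamma=\frac{\rho_4\,(z-p)^2}{8p(p+2)}+\frac{\rho_3\,(z-p)^3}{24p(p+2)(p+4)},\qquad
 \Delta=\frac{xD^2}{N}\asymp\frac xN+\frac{x^3}{p^2N}.
\]

\begin{theorem}\label{TM}
Suppose \eqref{model} and \eqref{cond}. There are $c,C>0$ depending only on $K$ such that
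for every $p\ge1$ and every $z\ge p$ with $\Delta\le c$, it holds $|\Gamma|\le C\Delta$
and
\begin{equation}\label{main}
 \left|\frac{\P(\|\xi\|^2>z)}{\P(\chi^2_p>z)}-1-\Gamma\right|
 \le C\left(\frac{\Delta}{\sqrt x}+\Delta^{3/2}+\one(p\le12)\sqrt{\frac xN}\right).
\end{equation}
\end{theorem}

For $x\le x_*$ we have
\begin{equation}\label{Dx}
 (x/x_*)^3\lesssim\Delta\lesssim x/x_* .
\end{equation}
This gives the following bound for the size of the chi-squared test.

\begin{corollary}\label{CM}
Suppose \eqref{model} and \eqref{cond}. Let $z\ge p$ and $\alpha=\P(\chi_p^2>z)$. If
$x\le c\,x_*$, then
\[
 \left|\frac{\P(\|\xi\|^2>z)}{\alpha}-1\right|
 \le C\left(\frac xN+\frac{x^3}{p^2N}+\one(p\le12)\sqrt{\frac xN}\right).
\]
In particular, if $K$ is fixed, $N\to\infty$ and $\log(1/\alpha)=o(x_*)$, then the left
side tends to zero, for any behavior of $p$.
\end{corollary}

Some additional term is unavoidable for $p=1$, where Rademacher errors produce atoms of
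size $N^{-1/2}$. We do not claim that $\sqrt{x/N}$ is optimal for $2\le p\le12$. It has
no effect on the range $x=o(x_*)$.

The factor $p^{-2}$ has a simple explanation. The event $\|\xi\|^2>z$ becomes typical
after an exponential tilt by any $\gamma$ with $\|\gamma\|=s$. The cost of this tilt
differs from the Gaussian one by about $\frac16\sum_i\kappa_{3,i}\ip{\gamma}{v_i}^3$. In
the worst direction this is of order $s^3/\sqrt N$, which leads to Cram\'er's range.
However, all directions contribute to the tail of the norm, and in a typical direction
the cubic form is only $O\bigl(s^3/(p\sqrt N)\bigr)$.

The outline of the proof follows \cite{FLS23}: a mixture of exponential tilts, a two-term
Edgeworth expansion, and cancellation of the odd terms. We mix over a sphere, as is done
for upper bounds in \cite{AT22,LPC25}. Three things are needed to make this work in all
dimensions. The weights of the mixture are controlled by concentration on the sphere. The
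directions in which the moment generating function may be infinite, which can occur once
$s^2\gtrsim N$, are removed. Finally, we prove an expansion for shifted balls which stays
accurate when the shift is large. In this last step we use G\"otze's symmetrization
\cite{Go79} and a form of the multiplicative inequality of Bentkus and G\"otze
\cite{BG97}.

\section{Sharpness in the one-way layout}\label{S4}

Consider $p$ groups of $N$ observations. Thus $n=pN$, and $\sqrt N\,v_i$ is the $j$th
basis vector when $i$ belongs to the $j$th group. Let the variables $\varepsilon_i+1$ be
standard exponential. Then \eqref{cond} holds with $K=3$.

\begin{theorem}\label{TS}
There are absolute constants $x_0,c_1,c_2>0$ with the following property. Let $z\ge p$,
$\Delta\le c_1$ and $x\ge x_0$. If $p\le12$, assume also $x\ge x_0N^{1/5}$. Then, in this
layout,
\[
 \P(\|\xi\|^2>z)\ge(1+c_2\Delta)\,\P(\chi^2_p>z).
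\]
Consequently, let $N\to\infty$, and let $p$ and $\bar z\ge p$ depend on $N$ in any way.
The ratio of the two tails tends to one uniformly in $p\le z\le\bar z$ if and only if
$(\bar z-p)^2/\bar z=o(x_*)$.
\end{theorem}

\appendix

\section{Proof of Theorem~\ref{TG}}

Write $k(q)=e^{-s^2/2}\Phi(s\sqrt q)$, where $\Phi$ is the Laplace transform of one
coordinate of a uniform unit vector. This is a normalized Bessel function. It satisfies
\[
 \Phi(r)=\prod_{l\ge1}\bigl(1+r^2/j_l^2\bigr)=1+\frac{r^2}{2p}+\dots,\qquad
 \Phi''+\frac{p-1}{r}\,\Phi'=\Phi,
\]
where $j_l$ are the positive zeros of $J_{p/2-1}$. Hence $\log k$ is nondecreasing and
concave, with slope $\mu/2$ at zero. The function $\varrho=\Phi'/\Phi$ takes values in
$[0,1]$, and $\varrho(r)/r$ decreases, so $\varrho'\le\varrho/r$. The differential
equation gives
\[
 1=\varrho'+\varrho^2+(p-1)\varrho/r\le\varrho\,(1+p/r).
\]
Therefore, for $q\ge z$,
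\[
 (\log k)'(q)\ge\frac{s^2}{2(p+s\sqrt q)}\ge\frac{s^2}{4\sqrt{zq}} .
\]
Integration yields \eqref{G1}, because $s^2/\sqrt z=\sqrt{x-1}$.

Let $f_p$ be the density of $\chi^2_p$. Then $kf_p$ is the density of $\|Z+\gamma\|^2$,
which has mean $z$ and variance at most $4z$. For $p\ge2$ it is log-concave. A
log-concave density on the line is at least $1/e$ of its maximum at the mean
\cite{Fr97}, so $k(z)f_p(z)\ge c/\sqrt z$. For $p=1$ the same bound follows from the
explicit density, since $0\le\sqrt z-s\le1$. On the interval $[z,z+\sqrt{z/x}]$,
\[
 |(\log f_p)'(q)|=\frac{q-p+2}{2q}\le\frac{s^2+\sqrt z+2}{2z}\le2\sqrt{x/z}.
\]
Thus $\P(\chi_p^2>z)\ge e^{-2}f_p(z)\sqrt{z/x}$, and \eqref{G2} follows.

If $D\le2$, then $k(z)\le e^{-s^2/2+\mu z/2}=e^{D(x-1)/2}\le e^x$. If $D\ge2$, then
$k(z)\le e^{s\sqrt z-s^2/2}\le e^{z/2}\le e^{2x}$. With \eqref{G2} this gives the lower
bound in \eqref{G3}. The upper bound follows from the Chernoff bound
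$\exp\{-\frac p2(\mu-\log(1+\mu))\}$ and $\mu-\log(1+\mu)\ge\mu^2/(2+2\mu)$. \qed

\section{Proof of Theorem~\ref{TM}}

We may assume $v_i\ne0$ for all $i$. Since $h\le\Delta\le c$, we may also assume that $N$
exceeds any given constant. We shall often use the following consequences of
\eqref{model}:
\[
 \sum_i\ip{y}{v_i}^2=\|y\|^2,\qquad \Bigl\|\sum_ia_iv_i\Bigr\|^2\le\sum_ia_i^2,\qquad
 \sum_j\Pi_{ij}^2=h_i,\qquad\sum_ih_i=p .
\]
Together with $|\Pi_{ij}|\le(h_i+h_j)/2$ they give
$\sum_{i,j}|\Pi_{ij}|^3\le\sum_ih_i^2\le hp$, and then $|\rho_3|+|\rho_4|\lesssim hp$.
By \eqref{rel},
\begin{equation}\label{relD}
 \mu^2hp\le hxD\le\Delta,\qquad \mu^3hp\le\Delta,\qquad
 hpD^3\le4\Delta\ \text{ if }D\ge2 .
\end{equation}
In particular $|\Gamma|\lesssim\Delta$. For $p\le12$ we have $x\asymp z$ and
$\Delta\asymp hz^3$.

Let $\Lambda_i(a)=\log\E e^{a\varepsilon_i}$. Fix $c_0=c_0(K)\in(0,1/(2K)]$ so small that
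for $|a|\le c_0$ the first six derivatives of $\Lambda_i$ are $O(1)$, and
\begin{equation}\label{c0}
 |\Lambda_i'(a)-a|\le|a|/2,\qquad|\Lambda_i''(a)-1|\le1/2 .
\end{equation}
For $\gamma$ on the sphere of radius $s$, put $\gamma_i=\ip{\gamma}{v_i}$ and
\begin{gather*}
 \GG=\{\gamma:\max_i|\gamma_i|\le c_0\},\\
 S=\sum_i\gamma_i^4,\qquad T_3=\sum_i\kappa_{3,i}\gamma_i^3,\qquad
 T_1=\sum_i\kappa_{3,i}h_i\gamma_i .
\end{gather*}
We write $\E_\pi$ for integration over $\gamma$ and $\|\cdot\|_q$ for the norm of
$L^q(\pi)$. Let $\tilde\gamma$ be a random vector whose conditional law given the errors
is
\[
 \frac{e^{\ip{\gamma}{\xi}-s^2/2}}{k(\|\xi\|^2)}\,\pi(d\gamma).
\]
The first lemma removes the directions outside $\GG$.

\begin{lemma}\label{Lbad}
It holds $\P(\tilde\gamma\notin\GG)+\pi(\GG^c)\lesssim e^{-cN}$.
\end{lemma}

\begin{proof}
If $D\ge2$ or $p\le12$, then $\gamma_i^2\le zh\lesssim\Delta$, so $\GG$ is the whole
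sphere. The case $s=0$ is also trivial. Let $0<\mu<1$ and $L=1/(\mu h)$. We have
$\mu^2\le2x/p\le N/p$, so $L\ge\max(N,\sqrt{Np})$. By \eqref{G1},
\[
 \E\bigl(e^{\ip{w}{\tilde\gamma}}\mid\xi\bigr)=\frac{k(\|\xi+w\|^2)}{k(\|\xi\|^2)}
 \le\exp\bigl(\mu|\ip{w}{\xi}|+\mu\|w\|^2/2\bigr).
\]
Take $w=\pm c_0v_i/(2\mu h_i)$. On the event $\mu|\ip{\xi}{v_i}|\le c_0/2$ we get
\[
 \P\bigl(|\ip{\tilde\gamma}{v_i}|>c_0\mid\xi\bigr)\le2\exp\{-c_0^2/(8\mu h_i)\}.
\]
The coefficients of $\ip{\xi}{v_i}=\sum_j\Pi_{ij}\varepsilon_j$ are bounded by
$\sqrt{hh_i}$, and their squares sum to $h_i$. By Bernstein's inequality, the event fails
with probability at most
\[
 2\exp\bigl(-c\min\{(\mu^2h_i)^{-1},(\mu\sqrt{hh_i})^{-1}\}\bigr).
\]
Both bounds are at most $2\exp(-cL\sqrt{h/h_i})\le2e^{-cL}h_i/h$, as $L$ is large.
Summation over $i$ gives $\P(\tilde\gamma\notin\GG)\le4Np\,e^{-cL}\le4L^2e^{-cL}$. The same
argument with $\xi=0$ bounds $\pi(\GG^c)$.
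\end{proof}

Let $f_i(a)=\Lambda_i(a)-a^2/2$ for $|a|\le c_0$. Extend $f_i$ continuously by constants
to the whole line, and put $f(\gamma)=\sum_if_i(\gamma_i)$. On $\GG$ we have
$\E e^{\ip{\gamma}{\xi}-s^2/2}=e^{f(\gamma)}$.

\begin{lemma}\label{Lweight}
It holds
\begin{equation}\label{weight}
 \E_\pi e^f=1+\Gamma+O(\Delta^{3/2}),\qquad\|e^f-1\|_2\lesssim\sqrt\Delta .
\end{equation}
Moreover, for $p\ge13$ and each fixed $q$,
\begin{equation}\label{mom}
 \|S\|_q\lesssim\mu^2hp,\qquad\|T_3\|_q\lesssim\sqrt{\mu^3hp},\qquad
 \|T_1\|_q\lesssim s\sqrt h .
\end{equation}
\end{lemma}

\begin{proof}
The moments of the uniform distribution on the sphere are
\[
 \E_\pi\gamma_i^4=\frac{3s^4h_i^2}{p(p+2)},\qquad
 \E_\pi\gamma_i^3\gamma_j^3=\frac{s^6(9h_ih_j\Pi_{ij}+6\Pi_{ij}^3)}{p(p+2)(p+4)} .
\]
Thus $\E_\pi T_3^2/72$ is the second term of $\Gamma$, and
$\sum_i\E_\pi\gamma_i^6\lesssim\mu^3h^2p\le h\Delta$. The even part of $f_i(a)$ equals
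$\kappa_{4,i}a^4/24+O(a^6)$ for all real $a$. Hence $\E_\pi f$ is the first term of
$\Gamma$ up to $O(h\Delta)$, and $\E_\pi f=O(\Delta)$. We claim that
\begin{equation}\label{claim}
 \|f-\E_\pi f\|_q\le Cq\sqrt\Delta\quad(q\ge2),\qquad\Var_\pi(f-T_3/6)\lesssim\Delta^2,
\end{equation}
with $C$ independent of $q$. Given this, the exponential series yields
$\E_\pi e^f=1+\E_\pi f+\frac12\Var_\pi f+O(\Delta^{3/2})$ and
$\|e^f-1\|_2\lesssim\sqrt\Delta$. Also $\Var_\pi f=\E_\pi T_3^2/36+O(\Delta^{3/2})$, and
\eqref{weight} follows.

For $p\le12$, \eqref{claim} follows from the pointwise bounds
$|T_3|\lesssim s^3\sqrt h\lesssim\sqrt\Delta$ and
$|f-T_3/6|\lesssim S\le hs^4\lesssim\Delta$.

Let $p\ge13$. The logarithmic Sobolev inequality on the sphere implies, by
\cite{AS94}, that for every locally Lipschitz $F$ and all $q\ge2$,
\begin{equation}\label{AS}
 \|F-\E_\pi F\|_q\le C\sqrt{q\mu}\;\bigl\|\,\|\nabla F\|\,\bigr\|_q ,
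\end{equation}
where $C$ is absolute. We have $\E_\pi S\le3\mu^2hp$ and
$\|\nabla S\|^2\le16\sum\gamma_i^6\le16s^2hS$. So $\|\nabla\sqrt S\|\le2s\sqrt h$, and
\eqref{AS} gives $\|\sqrt S\|_q\le C\sqrt q\,\mu\sqrt{hp}$. Further,
\[
 \|\nabla f\|+\|\nabla T_3\|\lesssim\sqrt S,\qquad\|\nabla T_1\|\lesssim\sqrt{hp},\qquad
 \|\nabla(f-T_3/6)\|^2\lesssim\sum_i\gamma_i^6 .
\]
A second application of \eqref{AS}, with \eqref{relD} and $\mu h\le\Delta$, proves
\eqref{mom} and \eqref{claim}.
\end{proof}

For $\gamma\in\GG$, let $\P_\gamma$ be the measure with density proportional to
$e^{\ip{\gamma}{\xi}}$, and put $I(\gamma)=\E_\gamma\psi(\|\xi\|^2)$. The next lemma is
proved in Appendix~\ref{SC}.

\begin{lemma}\label{Lkey}
On $\GG$ it holds $I(\gamma)/I_0=1+A(\gamma)+R(\gamma)$, where $A(-\gamma)=-A(\gamma)$ and
\[
 \|A\one_\GG\|_2\lesssim\sqrt{\Delta/x},\qquad
 \|R\one_\GG\|_2\lesssim\Delta/\sqrt x+\one(p\le12)\sqrt{x/N}.
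\]
\end{lemma}

We can now prove the theorem. Fubini's theorem gives
\[
 \P(\|\xi\|^2>z,\ \tilde\gamma\in\GG)=\frac{1}{k(z)}\,\E_\pi\bigl[\one_\GG\,e^{f}I\bigr].
\]
By \eqref{G3}, $\P(\chi_p^2>z)\gtrsim e^{-3x}\ge e^{-3\Delta N}$. So, for small $\Delta$,
Lemma~\ref{Lbad} shows that $\P(\tilde\gamma\notin\GG)/\P(\chi^2_p>z)$ is
$O(e^{-cN})=O(\Delta^{3/2})$. Hence
\[
 \frac{\P(\|\xi\|^2>z)}{\P(\chi^2_p>z)}
 =\E_\pi\bigl[\one_\GG\,e^f(1+A+R)\bigr]+O(\Delta^{3/2}).
\]
By Lemmas~\ref{Lbad} and \ref{Lweight},
$\E_\pi[\one_\GG e^f]=1+\Gamma+O(\Delta^{3/2})$. The set $\GG$ is symmetric and $A$ is
odd, so
\[
 \E_\pi[\one_\GG e^fA]=\E_\pi[\one_\GG(e^f-1)A]=O(\Delta/\sqrt x).
\]
Finally, $\E_\pi[\one_\GG e^fR]=O(\|R\one_\GG\|_2)$. This proves \eqref{main}. \qed

\section{Proof of Lemma~\ref{Lkey}}\label{SC}

Fix $\gamma\in\GG$. Under $\P_\gamma$ the errors remain independent. Write their means as
$\gamma_i+d_i$, their variances as $1+e_i$, and their third cumulants as $\kappa_i'$.
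Then
\begin{equation}\label{tilt}
 d_i=\tfrac12\kappa_{3,i}\gamma_i^2+O(|\gamma_i|^3),\qquad
 e_i=\kappa_{3,i}\gamma_i+O(\gamma_i^2),\qquad\kappa_i'=\kappa_{3,i}+O(|\gamma_i|).
\end{equation}
The vector $\xi$ has mean $m=\gamma+d$ and covariance $I_p+B$, where $d=\sum d_iv_i$ and
$B=\sum e_iv_iv_i^\top$. By \eqref{c0} and \eqref{tilt},
\begin{equation}\label{dB}
\begin{gathered}
 \|d\|\le s/2,\qquad\|B\|_{\rm op}\le1/2,\qquad\|d\|^2+\|B\gamma\|^2\lesssim S,\\
 \|B\|_{\rm HS}^2=\sum_{i,j}e_ie_j\Pi_{ij}^2\le\sum_ie_i^2h_i\lesssim hs^2 .
\end{gathered}
\end{equation}
The function $\psi$ is a mixture of indicators of intervals. So, if $W$ is the
distribution function of a finite signed measure, then
\begin{equation}\label{rough}
 \Bigl|\int\psi\,dW\Bigr|\le2\sup|W| .
\end{equation}

\subsection{The case $p\le12$}

Consider a sum of independent centered vectors $X_i$, with total covariance $\Sigma$. By
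\cite{Be05}, the error of its normal approximation on convex sets is at most
$Cp^{1/4}\sum\E\|\Sigma^{-1/2}X_i\|^3$. Here this is $O(\sqrt h)$. By \eqref{rough},
\[
 I(\gamma)=\int\psi(\|y\|^2)\,\phi_{m,I_p+B}(y)\,dy+O(\sqrt h),
\]
where $\phi_{m,\Sigma}$ is the normal density. Put
$d^0=\frac12\sum\kappa_{3,i}\gamma_i^2v_i$ and
$B^0=\sum\kappa_{3,i}\gamma_iv_iv_i^\top$. The norms of $d,d^0,B,B^0$ are $O(z\sqrt h)$,
which is small, and those of $d-d^0$ and $B-B^0$ are $O(z^2h)$. With $w=y-\gamma$,
Taylor's formula gives
\[
 \phi_{m,I_p+B}(y)=\phi_{0,I_p}(w)\Bigl\{1+\ip{d^0}{w}+\tfrac12\bigl(w^\top B^0w-\tr B^0\bigr)\Bigr\}
 +O\bigl(z^2h\,e^{-c\|w\|^2}\bigr).
\]
The first order terms change sign under $(\gamma,y)\mapsto(-\gamma,-y)$, so their
contribution to $I(\gamma)$ is odd. Call it $I_0A(\gamma)$. The integral of
$e^{-c\|y-\gamma\|^2}$ over any sphere is $O(1)$. Hence, by \eqref{G1},
\[
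 \int\psi(\|y\|^2)\,e^{-c\|y-\gamma\|^2}dy\lesssim x^{-1/2}
\]
for $x\ge2$, and for $x<2$ this is obvious. Now \eqref{G2} yields
$|A|\lesssim z\sqrt h\asymp\sqrt{\Delta/x}$ and
$|R|\lesssim z^2h+\sqrt{xh}\lesssim\Delta/x+\sqrt{x/N}$.

\subsection{Characteristic functions for $p\ge13$}

From now on $p\ge13$. Call a variable $\eta$ \emph{regular} if it is centered, its
variance lies in $[1/2,2]$, and $\E e^{|\eta|/K'}\le2$. Here $K'=K'(K)$ is chosen so that
the centered errors under $\P_\gamma$ are regular, as are the centered normal variables
with the same variances. Taylor expansion shows that a regular variable satisfies
\begin{equation}\label{cplx}
 \bigl|\E e^{(a+\ii b)\eta}\bigr|\le\exp(2a^2-b^2/8),\qquad|a|,|b|\le c .
\end{equation}

We use Corollary 1.5 of Marcus, Spielman and Srivastava \cite{MSS15}. If
$\sum v_iv_i^\top=I_p$ and $\|v_i\|^2\le h$, then for every $r$ the indices can be split
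into $r$ groups, on each of which
$\|\sum v_iv_i^\top\|_{\rm op}\le(r^{-1/2}+h^{1/2})^2$. Fix such a partition with $r=10$.
Since $h$ is small, subtracting the other nine groups from $I_p$ shows that
\begin{equation}\label{group}
 \sum_{i\in\text{group}}v_iv_i^\top\ge I_p/20\qquad\text{for every group}.
\end{equation}
For $\tau\ge0$, put $M(\tau)=\min\{1,\ \tau^{-1}+\tau h\}$, with $M(0)=1$.

\begin{lemma}\label{Lmult}
Let $J=J_1\cup J_2$ be the union of two groups. Let $U_J=\sum_{i\in J}\eta_iv_i$ with
independent regular $\eta_i$, and $\varphi_y(t)=\E\exp(\ii t\|y+U_J\|^2)$. Then, for all
$y,y'\in\R^p$ and $t,t'\in\R$,
\[
 |\varphi_y(t)\,\varphi_{y'}(t')|\lesssim M\bigl(|t-t'|\sqrt p\bigr)^{25/4}.
\]
\end{lemma}

\begin{proof}
Let $\eta_i'$ be independent copies of $\eta_i$, let $b_i=(\eta_i-\eta_i')/2$, and let
$\sigma_i$ be independent random signs. Put
$\bar U=\frac12\sum_J(\eta_i+\eta'_i)v_i$ and $V=\sum_J\sigma_ib_iv_i$. Then $\bar U+V$ and
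$\bar U-V$ are independent copies of $U_J$. The difference
\[
 t\|y+\bar U+V\|^2-t'\|y'+\bar U-V\|^2
\]
equals $(t-t')\|V\|^2$ plus an affine function of $V$, whose coefficients do not involve
the signs. So it suffices to prove, for every $t$ and $\tau=|t|\sqrt p$, that
\[
 \Xi:=\E_b\sup_w\bigl|\E_\sigma\exp\bigl(\ii t\|V\|^2+\ii\ip{w}{V}\bigr)\bigr|
 \lesssim M(\tau)^{25/4}.
\]
We may assume $M=M(\tau)<1$. Set $\lambda=\min\{1,M^{1/13}/(\tau^2h)\}$ and
$\delta=M^{25/13}$. Since $M\ge\max\{\tau^{-1},\tau h,\sqrt h\}$, we have for either
value of $\lambda$
\begin{equation}\label{lam}
 \tau^2\lambda h\le M^{1/13},\qquad h\le\lambda\delta,\qquad\tau^2\lambda\ge1/\delta .
\end{equation}

Select each $j\in J_2$ independently with probability $\lambda$, and let $\iota_j$ be the
indicator of selection. Let $V_1$ be the part of $V$ over $J_1$, and $V_2$ the part over
the selected indices. Condition on the $b_i$, on the selection, and on the remaining
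signs. The exponential in $\Xi$ then has the form
$g_1(V_1)g_2(V_2)e^{2\ii t\ip{V_1}{V_2}}$ with $|g_1|=|g_2|=1$. By the Cauchy--Schwarz
inequality, the squared modulus of its mean is at most
$\E\bigl|\E_{V_1}e^{2\ii t\ip{V_1}{V_2-V_2'}}\bigr|$, where $V_2'$ is built from
independent signs $\sigma_j'$. Jensen's inequality gives
\[
 \Xi^2\le\E\prod_{i\in J_1}|\cos(b_iy_i)|,\qquad y_i=2t\ip{v_i}{Y},\qquad
 Y=\sum_{j\in J_2}\iota_jb_j(\sigma_j-\sigma'_j)v_j .
\]
By \eqref{cplx},
\begin{equation}\label{cos}
 \E\cos^2(b_ia)=\tfrac12\bigl(1+|\E e^{\ii a\eta_i}|^2\bigr)\le1-ca^2,\qquad|a|\le c .
\end{equation}
Hence $\E|\cos(b_ia)|\le\exp(-ca^2+Ca^{2r})$ for all real $a$, where we take $r=196$. The
variables $b_i$, $i\in J_1$, are independent of $Y$, so \eqref{group} yields
\[
 \Xi^2\le\E\min\Bigl\{1,\ \exp\Bigl(-ct^2\|Y\|^2+C\sum_{i\in J_1}y_i^{2r}\Bigr)\Bigr\}.
\]
Rosenthal's inequality and $h\le\lambda$ give
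\[
 \E\ip{v_i}{Y}^{2r}\lesssim(\lambda h_i)^r+\lambda h_i(hh_i)^{r-1}\lesssim(\lambda h_i)^r .
\]
Thus $\E\sum y_i^{2r}\lesssim\tau^2\lambda(\tau^2\lambda h)^{r-1}\le\tau^2\lambda M^{15}$.
Outside an event of probability $O(M^{13})$ we therefore have
$\sum y_i^{2r}\le\tau^2\lambda\delta$. In that case the minimum above is at most
$\exp\{-\tau^2\lambda\,(c\|Y\|^2/(\lambda p)-C\delta)_+\}$. By the last inequality in
\eqref{lam},
\[
 \Xi^2\lesssim M^{13}+\E\exp\Bigl(-\frac{c\|Y\|^2}{\lambda\delta p}\Bigr)
 \le M^{13}+\max_P\E\exp\Bigl(-\frac{c\|PY\|^2}{13\lambda\delta}\Bigr).
\]
Here $P$ runs over the projections onto 13 coordinates. We used convexity and the fact
that $\|Y\|^2/p$ is the average of $\|PY\|^2/13$.

By \eqref{cos} and \eqref{group}, the characteristic function of $PY$ is bounded by
$e^{-c\lambda\|w\|^2}$ for $\|w\|\le c/\sqrt h$, hence for
$\|w\|\le c/\sqrt{\lambda\delta}$. Esseen's concentration inequality \cite{Es68} bounds
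the probability of a ball of radius $a$ in $\R^{13}$ by $Ca^{13}$ times the integral of
the modulus of the characteristic function over $\|w\|\le c/a$. So $PY$ falls in any
given ball of radius $\sqrt{\lambda\delta}$ with probability $O(\delta^{13/2})$. Summing
over a grid of this mesh, we get
$\Xi^2\lesssim M^{13}+\delta^{13/2}\lesssim M^{25/2}$.
\end{proof}

Put
\[
 \varphi(t)=\E_\gamma e^{\ii t\|\xi\|^2},\qquad t_1=N^{1/6}/\sqrt p,\qquad
 t_2=N/\sqrt p,\qquad u=|t|\sqrt z .
\]
The next argument is the level set method of \cite{BG97}.

\begin{lemma}\label{Lhigh}
It holds $\int_{t_1}^{t_2}|\varphi(t)|\,dt/t\lesssim h$.
\end{lemma}

\begin{proof}
Let $a(\tau)=|\varphi(\tau/\sqrt p)|$. Conditioning on the errors outside $J$, we get
$a(\tau)a(\tau')\lesssim M(|\tau-\tau'|)^{25/4}$ from Lemma~\ref{Lmult}. Since $a(0)=1$,
the range $N^{1/6}\le\tau\le\sqrt N$ contributes $O(N^{-25/24})$.

For $0<y\le1$, let $A_y=\{\tau\in[\sqrt N,N]:a(\tau)\ge y\}$ and $r=cy^{8/25}$, with $c$
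small. Two points of $A_y$ are at distance at most $1/r$ or at least $rN$. Comparison
with $\tau'=0$ shows that $A_y\subset[rN,N]$. So each interval $[jrN,(j+1)rN)$ with
$1\le j\le1/r$ meets $A_y$ in a set of diameter at most $1/r$, and
$\int_{A_y}d\tau/\tau\le hr^{-3}\lesssim hy^{-24/25}$. It remains to integrate over $y$.
\end{proof}

For $|t|\le t_1$ we need bounds with polynomial factors. When the shift is large, they
must also reflect the faster decay that it causes. Define
\[
 \omega(t)=\begin{cases}(1+|t|\sqrt p)^{-6.1},&z\le p^2,\\
 (1+|t|\sqrt z)^{-6.1},&z>p^2 .\end{cases}
\]

\begin{lemma}\label{Lpoly}
Let $U=\sum\eta_iv_i$ with independent $\eta_i$. Suppose that all but at most two of them
are regular, and that the exceptional ones have absolute moments $O(1)$ of each order.
Then, for $|t|\le t_1$, $0\le l\le6$ and $y_1,\dots,y_l\in\R^p$,
\[
 \Bigl|\E\,e^{\ii t\|m+U\|^2}\prod_{j\le l}\ip{y_j}{U}\Bigr|
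 \lesssim\omega(t)\prod_{j\le l}\|y_j\| .
\]
\end{lemma}

\begin{proof}
Split $U$ according to the ten groups and expand the product. For each term there are two
groups which do not occur in it and contain no exceptional index. Let $J$ be their union.
Condition on the variables outside $J$ and apply the inequalities of H\"older and
Rosenthal. The term is bounded by $C\,\Omega\prod\|y_j\|$, where
$\Omega^2=\E|\varphi_{m+U-U_J}(t)|^2$. Lemma~\ref{Lmult} with $t'=0$ gives
\begin{equation}\label{Om}
 \Omega\lesssim(1+|t|\sqrt p)^{-25/4}.
\end{equation}
This suffices unless $z>p^2$ and $u>1$, which we now assume.

Then $D>p\ge13$, and \eqref{relD} gives $z^2\le pD^3\le N$. Hence $p\le N^{1/4}$ and
$u\le N^{1/6}\sqrt D\le N^{1/3}$. Put $\lambda=u^{-3/2}\in[N^{-1/2},1]$. If $\iota_i$ are
independent Bernoulli variables with mean $\lambda$, then
\[
 \E\Bigl\|\sum_{i\in J}(\iota_i-\lambda)v_iv_i^\top\Bigr\|_{\rm HS}^2
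 \le\lambda hp\le\lambda^2N^{-1/4}.
\]
So there is a fixed set $J'\subset J$ with
$\lambda I_p/40\le\sum_{J'}v_iv_i^\top\le2\lambda I_p$. Let $V=\sum_{J'}\eta_iv_i$ and
$y=m+U-V$. Every moment norm of $\|U-V\|^2$ is $O(p)=O(\sqrt z)$, while
$\|m\|\asymp\sqrt z$ by \eqref{dB}. Thus $\|y\|\asymp\sqrt z$ outside an event of
probability $O(z^{-r})$, for every fixed $r$.

Fix such a $y$ and put $w=2ty$. Let $y_0$ be a unit vector, and let $\zeta\in\mathbb C$
satisfy $|\zeta|\le\lambda^{-1/2}$. We have
$|\ip{w}{v_i}|\lesssim u\sqrt h\le N^{-1/6}$ and $|\zeta\ip{y_0}{v_i}|\le N^{-1/4}$. Hence
\eqref{cplx} applies and gives
\[
 \bigl|\E\exp\bigl(\zeta\ip{y_0}{V}+\ii\ip{w}{V}\bigr)\bigr|\lesssim e^{-c\lambda\|w\|^2}.
\]
Apply Cauchy's estimate in $\zeta$, and then the identity
$\|V\|^{2j}=\E_Z\ip{Z}{V}^{2j}/(2j-1)!!$. For each fixed $j$ we obtain
\[
 \bigl|\E\|V\|^{2j}e^{\ii\ip{w}{V}}\bigr|\lesssim(\lambda p)^je^{-c\lambda\|w\|^2}.
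\]
The same bound holds with $w=0$. Now $\lambda\|w\|^2\asymp\sqrt u$ and
$|t|\lambda p\le u\lambda=u^{-1/2}$. Expanding $e^{\ii t\|V\|^2}$ to a sufficiently high
order, we get $|\E_Ve^{\ii t\|y+V\|^2}|\lesssim u^{-r}$ for every fixed $r$. By the
conditional Jensen inequality, $\Omega\lesssim u^{-r}+z^{-r}$ for every fixed $r$.

If $u\le z^{50}$, the choice $r=305$ gives $\Omega\lesssim u^{-6.1}$. If $u>z^{50}$, then
$|t|\sqrt p\ge u^{0.99}$, and the same bound follows from \eqref{Om}.
\end{proof}

\subsection{The Edgeworth approximation for $p\ge13$}

Let $g(y)=e^{\ii t\|y\|^2}$, and let $\partial_i$ be the derivative along $v_i$. For a
normal vector $Z'$ with mean $m$ and covariance $I_p+B$, put
\[
 \widehat H(t)=\E g(Z')+\frac16\sum_i\kappa_i'\,\E\,\partial_i^3g(Z').
\]
This is the Fourier transform of a finite signed measure of total mass one. Denote its
distribution function by $H$.

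\begin{lemma}\label{Llind}
It holds $\int_{0}^{t_1}|\varphi(t)-\widehat H(t)|\,dt/t\lesssim hD+(S+S^2)/p$.
\end{lemma}

\begin{proof}
Let $\eta_i$ be the centered error under $\P_\gamma$. Define
$\mathsf P_iF(y)=\E F(y+\eta_iv_i)$. Define $\mathsf Q_i$ in the same way from a centered
normal variable with the same variance, and put $\mathsf D_i=\mathsf P_i-\mathsf Q_i$.
These operators commute. Telescoping twice gives
\[
 \prod_i\mathsf P_i-\prod_i\mathsf Q_i=\sum_i\mathsf D_i\prod_{l\ne i}\mathsf Q_l
 +\sum_{j<i}\mathsf D_i\mathsf D_j\prod_{l<j}\mathsf P_l\prod_{l>j,\,l\ne i}\mathsf Q_l .
\]
By Taylor's formula,
\begin{align*}
 \mathsf D_iF(y)&=\int\partial_i^3F(y+av_i)\,\nu_i(da)\\
 &=\frac{\kappa_i'}{6}\,\mathsf Q_i\partial_i^3F(y)+\int\partial_i^4F(y+av_i)\,\nu_i'(da),
\end{align*}
where the signed measures $\nu_i,\nu_i'$ have absolute moments $O(1)$ of each order. Each
of them is a linear combination, with bounded coefficients, of two probability measures
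with bounded moments. (Add a unit mass at zero to the positive and negative parts and
normalize.) So $\varphi-\widehat H$ is a sum over $i$ of bounded combinations of terms
$\E\,\partial_i^4g(m+U)$, plus a sum over $j<i$ of bounded combinations of terms
$\E\,\partial_i^3\partial_j^3g(m+U)$. In each term $U$ is as in Lemma~\ref{Lpoly}.

We have $\partial_ig(y)=2\ii t\ip{v_i}{y}g(y)$ and $\partial_j\ip{v_i}{y}=\Pi_{ij}$. Put
\[
 a_i=|t|\bigl(|\ip{m}{v_i}|+\sqrt{h_i}\bigr),\qquad r_i=a_i^2+|t|h_i,\qquad X=\sum_ir_i^2 .
\]
Expanding the derivatives and applying Lemma~\ref{Lpoly}, we find
\begin{align*}
 |\E\,\partial_i^4g(m+U)|&\lesssim r_i^2\,\omega(t),\\
 |\E\,\partial_i^3\partial_j^3g(m+U)|&\lesssim
 \bigl(a_ir_ia_jr_j+|t\Pi_{ij}|r_ir_j+t^2\Pi_{ij}^2a_ia_j+|t\Pi_{ij}|^3\bigr)\omega(t).
\end{align*}
The sums over $i,j$ of the four terms in brackets are at most, in turn,
\[
 X\sum a_i^2\lesssim u^2X,\qquad|t|\sqrt p\,X,\qquad t^2\sum h_ia_i^2\le|t|X,\qquad
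 |t|^3\sum h_i^2\le|t|X .
\]
Hence $|\varphi-\widehat H|\lesssim(1+u^2)X\omega(t)$. By \eqref{dB},
$\sum\ip{m}{v_i}^4\lesssim S+h\|d\|^4\lesssim S+S^2$. So $X\lesssim t^4S'+t^2hp$ with
$S'=S+S^2+hp$. If $z\le p^2$, then $D\le p$ and the integral is $O(DS'/p^2+Dh)$. If
$z>p^2$, it is $O(S'/z^2+h)$. Both are $O(S'/p+Dh)$.
\end{proof}

Next we extract the odd part of $\widehat H$. Let $\varphi_0$ be the characteristic
function of $\|Z+\gamma\|^2$, which depends on $\gamma$ only through $s$. Put
$\beta=2\ii t/(1-2\ii t)$, so that $|\beta|\le\min(1,2|t|)$, and
\begin{gather*}
 \ell_1=\frac\beta2(T_1+T_3)+\frac{\beta^2}2T_3,\qquad
 \ell_2=\frac{\beta^2}2T_1+\frac{\beta^3}6T_3,\\
 \theta_1=\frac{|T_1|+|T_3|}{\sqrt z},\qquad\theta_2=h+\frac{hs^2+S}{\sqrt z}.
\end{gather*}
Note that $|\ell_1|+|\ell_2|\lesssim u\theta_1$.

\begin{lemma}\label{Lodd}
For all $t$, it holds $|\varphi_0|\lesssim(1+u)^{-13/2}$ and
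\begin{align}
 |\widehat H|&\lesssim(1+u)^{-13/2}\bigl(1+\sqrt h\,u^3\bigr),\label{H1}\\
 |\widehat H-\varphi_0(1+\ell_1+\ell_2)|&\lesssim
 (1+u)^{-13/2}(u+u^3)\bigl(\theta_1^2+\theta_2+\theta_2^2\bigr).\label{H2}
\end{align}
\end{lemma}

\begin{proof}
For $0\le r\le1$, let $m_r=\gamma+rd$ and $\Theta_r=\{I_p-2\ii t(I_p+rB)\}^{-1}$. This
matrix commutes with $B$, and $\|\Theta_r\|_{\rm op}\le(1+t^2)^{-1/2}$. The mean of $g$
under the normal law with parameters $m_r$ and $I_p+rB$ is $e^{L(r)}$, where
\[
 L(r)=\tfrac12\tr\log\Theta_r+\ii t\,m_r^\top\Theta_rm_r .
\]
In particular $e^{L(0)}=\varphi_0$. Since $\|m_r\|\ge s/2$,
\[
 |e^{L(r)}|\le(1+t^2)^{-p/4}\exp\Bigl(-\frac{cs^2t^2}{1+t^2}\Bigr)\lesssim(1+u)^{-13/2}.
\]
Indeed, the middle expression is at most $e^{-cu^2}$ for $|t|\le1$, and is
$O(|t|^{-13/2}e^{-cz})$ for $|t|>1$. Differentiation gives
\begin{align*}
 L'(0)&=\tfrac12\beta\bigl(\tr B+2\ip{d}{\gamma}\bigr)+\tfrac12\beta^2\gamma^\top B\gamma,\\
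 L''(r)&=2(\ii t)^2\tr(\Theta_r^2B^2)+2\ii t\,d^\top\Theta_rd
 +8(\ii t)^2d^\top\Theta_r^2Bm_r+8(\ii t)^3m_r^\top B\Theta_r^3Bm_r .
\end{align*}
By \eqref{tilt} and \eqref{dB},
$|L'(0)-\ell_1|+|L''(r)|\lesssim|t|(hs^2+S)\le u\theta_2$. Therefore
\begin{equation}\label{eL}
\begin{aligned}
 |e^{L(1)}-\varphi_0|&\lesssim(1+u)^{-13/2}\,u(\theta_1+\theta_2),\\
 |e^{L(1)}-\varphi_0(1+\ell_1)|&\lesssim
 (1+u)^{-13/2}\bigl\{u\theta_2+u^2(\theta_1+\theta_2)^2\bigr\}.
\end{aligned}
\end{equation}

Differentiating $e^{L(1)}$ with respect to $m$, we get $\widehat H=e^{L(1)}(1+\ell)$ with
\[
 \ell=\frac16\sum_i\kappa_i'(\alpha_i^3+3\alpha_i\alpha_i'),\qquad
 \alpha_i=2\ii t\,v_i^\top\Theta_1m,\qquad\alpha_i'=2\ii t\,v_i^\top\Theta_1v_i .
\]
The sequences $(\alpha_i)$ and $(\beta\gamma_i)$ have Euclidean norms $O(|t|s)$ and
entries $O(|t|s\sqrt h)$. The sequence $(\alpha_i')$ has Euclidean norm
$O(|t|\sqrt{hp})$. So $|\ell|\lesssim\sqrt h\,(u^2+u^3)$, which gives \eqref{H1}.

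Further, $2\ii t\Theta_1-\beta I_p=2\ii t\beta\,\Theta_1B$. By \eqref{dB},
\[
 \sum_i|\alpha_i-\beta\gamma_i|^2\lesssim t^2S,\qquad
 \sum_i|\alpha_i'-\beta h_i|^2\lesssim ht^2\|B\|_{\rm HS}^2\lesssim t^2h^2s^2 .
\]
In $\ell$, replace $\alpha_i$ by $\beta\gamma_i$, then $\alpha_i'$ by $\beta h_i$, and
then $\kappa_i'$ by $\kappa_{3,i}$. The result is $\ell_2$, and the Cauchy--Schwarz
inequality gives
\[
 |\ell-\ell_2|\lesssim|t|^3s^2\sqrt{hS}+t^2\sqrt{hpS}+t^2hs^2+|t|(S+hs^2)
 \lesssim(u+u^3)\theta_2 .
\]
Here we used $\sqrt{hS/z}\le h+S/z\le\theta_2$. Now \eqref{H2} follows from \eqref{eL}
and the identity
\begin{multline*}
 \widehat H-\varphi_0(1+\ell_1+\ell_2)\\
 =\{e^{L(1)}-\varphi_0(1+\ell_1)\}+e^{L(1)}(\ell-\ell_2)+(e^{L(1)}-\varphi_0)\ell_2 .
\end{multline*}
This completes the proof.
\end{proof}

\subsection{Completion of the proof for $p\ge13$}

Let $F_\gamma$ be the distribution function of $\|\xi\|^2$ under $\P_\gamma$. Esseen's
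smoothing inequality \cite[Chapter V]{Pe75} states that
\[
 \sup|F_\gamma-H|\lesssim\int_0^{t_2}|\varphi-\widehat H|\,\frac{dt}t+\frac{\sup|H'|}{t_2}.
\]
By \eqref{H1}, $\sup|H'|\lesssim z^{-1/2}$ and
$\int_{t_1}^\infty|\widehat H|\,dt/t\lesssim N^{-13/12}$. So Lemmas~\ref{Lhigh} and
\ref{Llind}, together with \eqref{rough}, give
\begin{equation}\label{IH}
 I(\gamma)=\int\psi\,dH+O\bigl(hD+(S+S^2)/p\bigr).
\end{equation}

For smooth measures \eqref{rough} can be improved. By \eqref{G1},
$\int\psi(q)\,dq\lesssim\sqrt{z/x}$ when $x\ge2$. Let $W$ be the distribution function of
a finite signed measure of total mass zero, with Fourier transform $\widehat W$. Using
\eqref{rough} for $x<2$, and then Fourier inversion, we get
\begin{equation}\label{smooth}
 \Bigl|\int\psi\,dW\Bigr|\lesssim\frac{\sup|W|+\sqrt z\,\sup|W'|}{\sqrt x}
 \lesssim\frac1{\sqrt x}\int_0^\infty|\widehat W(t)|\,(1+u)\,\frac{dt}t ,
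\end{equation}
provided the last integral is finite.

Since $\beta=(1-2\ii t)^{-1}-1$, the function $\varphi_0(\ell_1+\ell_2)$ is the Fourier
transform of a real linear combination of noncentral chi-squared laws, of total mass
zero. Define $I_0A(\gamma)$ as the integral of $\psi$ against this measure. It is linear
in $(T_1,T_3)$, so $A$ is odd. Apply \eqref{smooth} to this measure and to the remainder
in \eqref{H2}. With \eqref{IH} and \eqref{G2}, we obtain $I(\gamma)/I_0=1+A+R$, where
\[
 |A|\lesssim\theta_1,\qquad
 |R|\lesssim\theta_1^2+\theta_2+\theta_2^2+\sqrt x\,\bigl(hD+(S+S^2)/p\bigr).
\]
Finally, \eqref{mom}, \eqref{rel} and \eqref{relD} imply
\[
 \|\theta_1\|_4\lesssim D\sqrt h,\qquad\|\theta_2\|_4\lesssim hD\sqrt x\le1,\qquad
 \|(S+S^2)/p\|_2\lesssim hD^2 .
\]
Since $D\sqrt h=\sqrt{\Delta/x}$ and $hD^2\sqrt x=\Delta/\sqrt x$, Lemma~\ref{Lkey}
follows. \qed

\section{Proof of Theorem~\ref{TS}}

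Here $\kappa_{3,i}=2$ and $\kappa_{4,i}=6$. Also $\Pi_{ij}=1/N$ within a group and
$\Pi_{ij}=0$ otherwise. Hence $\rho_4=6p/N$ and $\rho_3=20p/N$. Using $p+2\le3p$ and
$p+4\le5p$, we find for $x\ge2$ that
\[
 \Gamma\ge\frac1N\Bigl(\frac{s^4}{4p}+\frac{s^6}{18p^2}\Bigr)\ge\frac{s^4z}{18Np^2}
 =\frac{(x-1)D^2}{18N}\ge\frac{\Delta}{36}.
\]
If $p\le12$, then $\Delta\asymp x^3/N$, so $\sqrt{x/N}\lesssim x_0^{-5/2}\Delta$ when
$x\ge x_0N^{1/5}$. Thus, for every $p$, the right side of \eqref{main} is at most
$\Delta/72$ if $x_0$ is large and $c_1$ is small. This proves the first assertion with
$c_2=1/72$.

In the second assertion, sufficiency is Corollary~\ref{CM}. For necessity, suppose that
$(\bar z-p)^2/\bar z\ge\delta x_*$ along a subsequence, for some $\delta>0$. By
\eqref{Dx}, we can decrease $\delta$ so that $x=\delta x_*$ implies $\Delta\le c_1$. The
value $x$ increases continuously with $z$, starting from $1$, and $x_*\ge N^{1/3}$. So
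for large $N$ there is $z\in[p,\bar z]$ with $x=\delta x_*\ge x_0N^{1/5}$. At this point
the ratio is at least $1+c\delta^3$, by the first assertion and \eqref{Dx}. \qed

\end{document}
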